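# THE SECOND IMPLICIT BIAS OF GRADIENT DESCENT ON SEPARABLE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent on the logistic loss follows the max-margin ray $\hat w\log t$. The weight of every feature that $\hat w$ ignores is therefore decided by the residual $w_t-\hat w\log t$. On a finite dataset this residual is $O(\log\log t)$. For continuous distributions it was known only under a symmetry that keeps its component orthogonal to $\hat w$ bounded. We determine its behaviour for all *tame* distributions, a class containing finite datasets and all mixtures of polynomial densities on polytopes and ellipsoids. The iterates of gradient descent, and of one-pass SGD, have an asymptotic expansion to every order above $O(1)$. Their orthogonal component is either bounded or diverges along a fixed direction, which we call the *second implicit bias*. Under a mild lower bound on mass, its size is $(\log t)^{a+o(1)}$ with $0\le a\le 1/2$, and every such exponent occurs. When $a>0$, it is given to leading order by a ridge problem whose penalty is $a$ times that of the regularisation path. On polytopes we solve this problem in closed form. As consequences, the relative weight of a spurious feature can decay as slowly as $1/\sqrt{\log t}$, and group proportions can multiply a divergent term of the weights. Neither happens on a finite dataset.

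## 1 Introduction

Soudry et al. (2018) proved that logistic regression on a separable dataset produces iterates $w_t=\hat w\log t+O(\log\log t)$, where $\hat w$ is the max-margin classifier. The error term matters for spurious correlations. If $\hat w$ puts no weight on a spurious feature, all of the model's reliance on that feature lies in the error term (Nagarajan et al., 2020).

To study group-wise learning speeds, Anonymous (2027, Proposition 5.4) replaced the dataset by a continuous distribution and obtained

$$w_t=\hat w\log t-\hat w\log\log t+O(1).\tag{1}$$

Their proof needs the part of the input orthogonal to $\hat w$ to have mean zero given the margin. The features ignored by $\hat w$ must thus be uncorrelated with the label. Without this assumption, both (1) and the finite-data bound can fail. If the signed input is uniform on the square $[1,2]\times[0,1]$, then $\hat w=(1,0)$ and we will find

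$$w_t=\Big(\log t-\tfrac32\log\log t+O(1),\ \ (1+o(1))\sqrt{2\log t}\,\Big).$$

**This work.** We give the general law behind these formulas.

- For every tame distribution, the iterates have an expansion along fixed vectors, which can be continued as long as the remainder is unbounded (Theorem 5.1).
- We characterise the leading orthogonal term by a scalar differential equation and by a ridge problem, and prove a sharp $\sqrt{\log t}$ bound on it (Theorem 5.2).
- On polytopes, we compute this term and the $\log\log t$ coefficient from two faces of the support (Theorem 5.5).
- We derive the resulting corrections to group-wise error rates, and show that imbalance can scale a divergent spurious weight (Corollary 5.3 and Section 6).

The results hold from any initialisation, for constant or varying steps, and for any batch size.

## 2 Problem Setup

We multiply each input by its label and call the result $x$. Its law $\mu$ has compact support $K\subset\mathbb R^d$, on which $\|x\|\le D$. Put $\gamma(w)=\min_{x\in K}w\cdot x$.

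**Definition 2.1 (Separability).** *The law $\mu$ is separable if $\gamma(w)>0$ for some $w$. In that case $\hat w=\operatorname{argmin}\{\|w\|:\gamma(w)\ge1\}$.*

We always assume separability, and rescale the data so that $\|\hat w\|=1$. Then $\hat w$ is the point of least norm in the convex hull of $K$, so $\gamma(w)\le w\cdot\hat w$ for all $w$.

The iterates start anywhere and follow

$$w_{t+1}=w_t-h_t\,g_t(w_t),\qquad 0<h_t\le 4/D^2,\qquad \textstyle\sum_t h_t=\infty.\tag{2}$$

Here $g_t$ is the gradient of $\log(1+e^{-w\cdot x})$, averaged either over $\mu$ (gradient descent) or over a fresh i.i.d. batch (one-pass SGD). Statements about SGD hold almost surely. We write

$$z_t=\sum_{i<t}h_i,\qquad \tau=\log z_t,\qquad \rho_t=w_t-(\hat w\cdot w_t)\hat w,\qquad \mathcal L(w)=\mathbb E\,e^{-w\cdot x}.$$

**Definition 2.2 (Tame and thick laws).** *The law $\mu$ is* tame *if $\mathcal L$ is definable in an o-minimal expansion of the real field. It is* thick *if there are $c,k>0$ such that $\mu(B(x,\delta))\ge c\,\delta^k$ for all $x\in K$ and $0<\delta\le1$.*

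From now on, "definable" refers to the Pfaffian closure of that structure (Appendix A). Definable functions of one variable are eventually monotone, so tameness rules out endless oscillation.

## 3 Related Works

**Implicit bias on separable data.** The residual is bounded for almost every finite dataset. For the remaining ones it is a sum of iterated logarithms plus a bounded term (Soudry et al., 2018, Theorems 9 and 13). Nacson et al. (2019) treat SGD on finite data. Ji & Telgarsky (2018) bound the squared angle to $\hat w$ by a multiple of $(\log n+\log\log t)/\log t$ for $n$ points. For continuous laws with a positive margin, (1) is the only residual expansion we know of. Without a margin the weights can grow polynomially in $t$, as in the boundary-layer analysis of Kühn et al. (2026). Example 6.1 has the same mechanism on the time scale $\log t$.

**Regularisation paths and group weights.** On finite data, gradient descent and the regularisation path have the same limit direction (Ji et al., 2020), although their distance can diverge (Wu et al., 2025). Importance weights do not change this direction (Xu et al., 2021). We describe the next order of both comparisons.

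**Tame dynamics and barriers.** Do et al. (2026) prove that gradient trajectories of definable functions converge in direction, without convexity. This gives the direction of a first term. Later terms obey time-dependent equations, which we handle using convexity. The use of approximate solutions with integrable error appears in Haiden et al. (2018), and tracking a moving minimiser goes back to Attouch & Cominetti (1996). Our new ingredient is the comparison curve of Lemma C.1. The cone integral in Theorem 5.5 is the classical characteristic function of a cone, used as a barrier by Güler (1996). Square roots also arise on central paths without strict complementarity (Monteiro & Tsuchiya, 1996).

## 4 Tame Distributions in Practice

**Proposition 4.1.** *Beta laws, and laws with a polynomial density on a polytope or a ball of any dimension, are tame and thick. So is every law obtained from them by finitely many mixtures, products and affine maps.*

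The proof is in Appendix F. The class contains all finite datasets and all histograms. It is closed under adding independent noise from the class. In particular it contains the feature-mediated model of Anonymous (2027), in which group $g$ has inputs $(r,A_gr+\xi)$, whenever $r$ and $\xi$ are independent members of the class.

## 5 Main Results

**Theorem 5.1 (General expansion).** *Let $\mu$ be tame. For every definable curve $c$, either $w_t-c(\tau)$ is bounded, or it equals $R(\tau)(u+o(1))$ for a unit vector $u$ and a definable function $R\to\infty$.*

*Consequently there is a finite or infinite sequence of unit vectors $u_i$ and definable functions $R_i\to\infty$, depending only on $\mu$, such that $R_1=o(\tau)$, $R_{i+1}=o(R_i)$, and for each index $n$*

$$w_t=\hat w\,\tau+\sum_{i=1}^nR_i(\tau)\,u_i+o\big(R_n(\tau)\big).\tag{3}$$

*If the sequence is finite or empty, the remainder after the last term is $O(1)$.*

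We next identify the leading corrections. For $\rho\in\hat w^\perp$ and $b>0$, define

$$F(\tau,\rho)=\tau+\log\mathcal L(\tau\hat w+\rho),\qquad P_b(\tau)=\operatorname*{argmin}_{\rho\perp\hat w}\Big\{F(\tau,\rho)+\frac{b}{2\tau}\|\rho\|^2\Big\}.\tag{4}$$

Let $\Phi(\tau)$ be the minimum value for $b=1$. Let $G(\tau,r)$ be the norm of $\nabla_\rho F(\tau,\cdot)$ at a minimiser of $F(\tau,\cdot)$ over $\{\|\rho\|\le r\}$. None of these objects involves the algorithm.

**Theorem 5.2 (Second implicit bias).** *Let $\mu$ be tame and thick. The limits*

$$a=\lim_{\tau\to\infty}\frac{\log(1+\|P_1(\tau)\|)}{\log\tau}\in[0,\tfrac12],\qquad \kappa=\lim_{\tau\to\infty}\frac{-\Phi(\tau)}{\log\tau}\in[0,k]$$

*exist, and the following hold.*

*(i) $\hat w\cdot w_t=\tau+\Phi(\tau)+O(1)$.*

*(ii) Let $R$ solve $R'=G(\tau,R)$ with $R(1)=1$. If $R$ is bounded, then $\rho_t$ is bounded and $a=0$. Otherwise there is a unit vector $u\perp\hat w$ such that*

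$$\rho_t=R(\tau)\,(u+o(1)),\qquad R(\tau)=\tau^{a+o(1)},\qquad R(\tau)^2\le(4\kappa+o(1))\,\tau.$$

*(iii) If $a>0$, then $\rho_t=P_a(\tau)+o(\|P_a(\tau)\|)$.*

Part (iii) is a variational principle: compute the exponent $a$ from one ridge problem, then use $a$ as the penalty in a second. The constant $4$ in (ii) is attained by $x=(1,s)$ with $s$ uniform on $[0,1]$.

**Corollary 5.3 (Group-wise rates).** *In Theorem 5.2, suppose $a>0$. Let $\mathcal G$ be a thick, compactly supported law, such as a training group or a test distribution. Suppose the minimum $\gamma_{\mathcal G}$ of $\hat w\cdot x$ on its support is positive, and let $\delta_{\mathcal G}$ be the least value of $u\cdot x$ among the minimising points. Then the mean probability of the wrong label is*

$$\mathbb E_{\mathcal G}\Big[\frac1{1+e^{w_t\cdot x}}\Big]=z_t^{-\gamma_{\mathcal G}}\exp\big(-(\delta_{\mathcal G}+o(1))R(\tau)\big).$$

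In the following regime the leading corrections are explicit.

**Definition 5.4 (Polytope regime).** *The support $K$ is a full-dimensional convex polytope, and the density is a polynomial that is positive on $K$. Let $S=K\cap\{\hat w\cdot x=1\}$ be the face of support vectors, and $S_0\subseteq S$ the smallest face containing the point $\hat w$. Split $\mathbb R^d=U_0\oplus U_1\oplus U_2$ orthogonally, where*

$$U_0=\operatorname{span}(S_0-\hat w),\qquad U_0\oplus U_1=\operatorname{span}(S-\hat w),\qquad d_i=\dim U_i.$$

*Let $C_1$ be the cone generated by the projection of $S-\hat w$ on $U_1$. Let $C_2$ be the cone generated by the projection of $K-\hat w$ on $U_2$.*

**Theorem 5.5 (Polytope regime).** *In this regime,*

$$\hat w\cdot w_t=\tau-\big(d_2+\tfrac12d_1\big)\log\tau+O(1).$$

*(i) If $d_1\ge1$, then $\rho_t/\sqrt\tau\to v^\star$, where*

$$v^\star=\operatorname*{argmin}_{v\in U_1}\Big\{\log\int_{C_1}e^{-v\cdot y}\,dy+\frac{\|v\|^2}4\Big\},\qquad\|v^\star\|^2=2d_1.$$

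*(ii) If $d_1=0$, then $\rho_t/\log\tau\to d_2(\bar y-\hat w)$, where $\bar y$ is the centroid of $C_2\cap\{\hat w\cdot y=1\}$. If also $d_2=1$, then $\rho_t$ is bounded.*

Formula (1) is the case $d_1=0$, $d_2=1$. The square in the introduction has $d_1=d_2=1$.

**Role of each assumption.** *Tameness* provides the second direction. There is a density on a cube, bounded above and below, for which $\|\rho_t\|\to\infty$ but $\rho_t/\|\rho_t\|$ has no limit. *Thickness* provides the square-root bound. There are non-thick laws with $\|\rho_t\|\asymp\tau^a$ for every $a\in(1/2,1)$. Both examples are in Appendix F.

All the results rest on a reduction to one deterministic curve, which needs neither assumption.

**Proposition 5.6 (Reduction to a flow).** *Let $W'(z)=-\nabla\mathcal L(W(z))$ with $W(0)=0$. Then $\sup_t\|w_t-W(z_t)\|<\infty$.*

We prove Proposition 5.6 in Appendix B, Theorem 5.1 in Appendix C, Theorem 5.2 and its corollary in Appendix D, and Theorem 5.5 in Appendix E.

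## 6 Examples

In each example $x=(r,s)$, with a causal feature $r\in[1,2]$ and a spurious feature $s$. The max-margin classifier is $\hat w=(1,0)$, so $\rho_t$ is the spurious weight. The computations are in Appendix F.

**Example 6.1 (A cue absent from the minority).** Let $r$ be uniform and independent of $s$. With probability $\varepsilon\in(0,1)$, let $s=0$. Otherwise let $s$ have density $\beta s^{\beta-1}$ on $[0,1]$, where $\beta>0$. Then

$$\rho_t\sim\Big(\beta(\beta+2)\,\Gamma(\beta+1)\,\frac{1-\varepsilon}{\varepsilon}\,\log z_t\Big)^{1/(\beta+2)}.\tag{5}$$

Every exponent in $(0,1/2)$ thus occurs, and the imbalance multiplies a divergent term.

**Example 6.2 (A critical feature-mediated correlation).** Let $A>B>0$, let $r$ be uniform, and let $\xi$ be independent and uniform on $[-B,B]$. Set $s=Br+\xi$ with probability $\varepsilon\in(0,1)$, and $s=Ar+\xi$ otherwise. Then $\rho_t\sim\sqrt{2\log z_t}$ for every $\varepsilon$. Both groups have margin $1$, yet on the group with slope $A$ the mean probability of the wrong label is

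$$z_t^{-1}\exp\big(-(A-B+o(1))\sqrt{2\log z_t}\,\big).$$

This lies strictly between the rates $1/z_t$ and $z_t^{-\alpha}$, $\alpha>1$, on the two sides of the phase transition of Anonymous (2027).

**Example 6.3 (A cue that grows with the margin).** Let $x$ be uniform on the triangle $c_1(r-1)\le s\le c_2(r-1)$, with $c_1<c_2$. Then $d_1=0$ and $d_2=2$, so $\rho_t=(c_1+c_2+o(1))\log\log z_t$. When $c_1+c_2\ne0$, the orthogonal component remains unbounded under small perturbations of the vertices.

## 7 Discussion

**How slowly are spurious features forgotten?** On finite data, the angle to $\hat w$ is $O(\log\log t/\log t)$. In Theorem 5.5(i) it is asymptotic to $\sqrt{2d_1/\log z_t}$, so an angle $\delta$ requires $z_t=\exp((2d_1+o(1))/\delta^2)$. A generic perturbation of the polytope makes $d_1=0$. However, $d_1\ge1$ is forced by an independent cue that never contradicts the label and can be arbitrarily weak.

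**When does balancing matter?** On finite data, the divergent terms do not depend on how the points are weighted. In Theorem 5.5 the density also disappears from the leading corrections, so rebalancing groups that share the support $K$ does not change them. In Example 6.1 the supports differ, and balancing divides the spurious weight by $((1-\varepsilon)/\varepsilon)^{1/(\beta+2)}$, asymptotically.

**Comparison with the regularisation path.** At the minimiser $\sigma\hat w+\rho$ of $\mathcal L$ on a large ball, the gradient is parallel to the weight vector. This condition reads $\rho=P_b(\sigma)$, with $b\to1$ by the argument of Lemma B.1. When $a>0$, gradient descent uses $b=a\le1/2$ instead. In Theorem 5.5(i), homogeneity of the cone integral shows that gradient descent is $\sqrt2$ times farther from the max-margin ray than this path.

## 8 Conclusion and Limitations

On tame and thick separable distributions, the part of the weights ignored by the max-margin classifier is bounded or follows a second implicit bias. This bias has a fixed direction, has size at most of order $\sqrt{\log t}$, and does not depend on the initialisation, step sizes or batch size beyond the clock $z_t$.

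**Limitations.** We do not prove that expansion (3) reaches a bounded remainder after finitely many terms. We do not know whether the uniform law on every compact semialgebraic set is tame. The results are asymptotic and concern linear models in fixed dimension.

# Appendix

## A Notations and Toolbox

The letter $C$ denotes a constant that may change between lines. Put $m=\hat w\cdot x-1\ge0$. At a given $w$, the bracket $\langle\cdot\rangle$ is expectation under $e^{-w\cdot x}d\mu/\mathcal L(w)$. For a function of time and a vector, $\nabla$ acts on the vector. Since $F(\sigma,\rho)=\log\mathbb E\,e^{-\sigma m-\rho\cdot x}$, the function $F$ is smooth, convex in $\rho$, and non-increasing in $\sigma$.

We use these standard facts about o-minimal structures (van den Dries, 1998).

- **(O1)** First-order constructions preserve definability. These include limits, derivatives, minima and unique minimisers.
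- **(O2)** A definable function of one variable is $C^1$, monotone and of constant sign on some interval $(T,\infty)$. Hence it has a limit in $[-\infty,\infty]$, and a bounded definable curve has finite length near infinity.
- **(O3)** Let $G$ be definable on $[\tau_0,\infty)\times(0,\infty)$. For some $T$, finitely many definable $C^1$ graphs over $(T,\infty)$ cut $(T,\infty)\times(0,\infty)$ into open bands on which $G$ is $C^1$.

By Speissegger (1999), every o-minimal expansion of the real field has an o-minimal expansion, its *Pfaffian closure*, which defines $\exp$ and has the following property.

- **(O4)** Let $G$ be definable and $C^1$ on a definable open band over an interval $I$. If $y:I\to\mathbb R$ has its graph in the band and solves $y'=G(\tau,y)$, then $y$ is definable. (Such a graph is a Rolle leaf.)

We also use two facts from probability and convex analysis.

- **(RS)** Suppose $V_t\ge0$ is adapted and $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)V_t+\beta_t$, with $\alpha_t,\beta_t\ge0$ summable. Then $V_t$ has a finite limit almost surely (Robbins & Siegmund, 1971).
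- **(CV)** Suppose convex functions on a Euclidean space converge pointwise on an open convex set $\Omega$ to a finite function. Then the convergence is locally uniform on $\Omega$ (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimiser in $\Omega$, comparison on a small sphere around it shows that the global minimisers and minima converge.

## B Proof of Proposition 5.6

Write $W=\sigma\hat w+\rho$ with $\rho\perp\hat w$. The flow exists for all time, since $\|W'\|\le D\mathcal L(W)\le D$.

**Lemma B.1.** *We have $1+z\le1/\mathcal L(W)\le1+D^2z$, $\ \gamma(W)\sim\sigma\sim\log z$, and $\|\rho\|=o(\sigma)$. Moreover $\sigma$ is strictly increasing, and*

$$\frac{d\rho}{d\sigma}=-\lambda\,\nabla F(\sigma,\rho),\qquad \lambda=\frac1{1+\langle m\rangle}\in[1/D,1],\qquad\lambda\to1.\tag{6}$$

*Proof.* We have $W'=\mathcal L\langle x\rangle$ and $1\le\|\langle x\rangle\|\le D$. Thus $(1/\mathcal L)'=\|\langle x\rangle\|^2\in[1,D^2]$, which gives the first claim. Also

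$$\|W'\|\le\mathcal L\|\langle x\rangle\|^2=(\log(1/\mathcal L))',$$

so $\|W\|\le\log(1/\mathcal L)$.

By compactness, $\omega(\delta)=\inf_{x\in K}\mu(B(x,\delta))$ is positive for each $\delta>0$. Integrating over a ball around a minimiser of $w\cdot x$ gives

$$\mathcal L(w)\ge\omega(\delta)\,e^{-\gamma(w)-\delta\|w\|}.\tag{7}$$

Therefore

$$\gamma(W)\le\sigma\le\|W\|\le\log(1/\mathcal L)\le\gamma(W)+\delta\|W\|+\log(1/\omega(\delta)).$$

Since $\delta$ is arbitrary, the first four quantities are all asymptotic to $\log z$. In particular $\|\rho\|=o(\sigma)$.

Finally, $\sigma'=\mathcal L(1+\langle m\rangle)$ and $\rho'=-\mathcal L\nabla F$, which gives the equation in (6). The tilted mass of $\{m>\delta\}$ is at most $e^{-(1+\delta)\sigma+D\|\rho\|}/\mathcal L=z^{-\delta+o(1)}$. Hence $\langle m\rangle\to0$. ∎

*Proof of Proposition 5.6.* Let $\bar g$ be the population logistic gradient, and put $W_t=W(z_t)$. We have

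$$\|\bar g(w)-\nabla\mathcal L(w)\|\le De^{-2\gamma(w)},\qquad\|g_t(w)\|\le De^{-\gamma(w)},\qquad\|W''\|\le D^3\mathcal L(W)^2.$$

Define $e_t=W_{t+1}-W_t+h_t\bar g(W_t)$ and $N_t=g_t(W_t)-\bar g(W_t)$. By Lemma B.1 and Taylor's formula,

$$\|e_t\|+h_t^2\|N_t\|^2\le Ch_t(1+z_t)^{-3/2}.$$

The right side is summable because the steps are bounded.

Put $\Delta_t=w_t-W_t$ and $Y_t=g_t(w_t)-g_t(W_t)$, so that $\Delta_{t+1}+e_t=\Delta_t-h_t(Y_t+N_t)$. Each batch loss is convex and $(D^2/4)$-smooth. Co-coercivity of its gradient gives $Y_t\cdot\Delta_t\ge h_t\|Y_t\|^2$. As $N_t$ has mean zero given the past $\mathcal F_t$,

$$\mathbb E\big[\|\Delta_{t+1}+e_t\|^2\mid\mathcal F_t\big]\le\|\Delta_t\|^2+2h_t^2\,\mathbb E\big[\|N_t\|^2\mid\mathcal F_t\big].$$

Moreover $\|\Delta_{t+1}\|^2\le(1+\|e_t\|)\|\Delta_{t+1}+e_t\|^2+\|e_t\|+\|e_t\|^2$. Now (RS) applies to $\|\Delta_t\|^2$. ∎

It therefore suffices to prove every remaining statement for $W$.

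## C Proof of Theorem 5.1

A solution of a system of definable differential equations need not be definable. We compare it with a curve built from one scalar equation, to which (O4) applies.

**Lemma C.1 (Radial comparison).** *Let $E$ be a Euclidean space. Let $f:[\tau_0,\infty)\times E\to\mathbb R$ be definable, and convex and differentiable in its second argument, with $f$ and $\nabla f$ continuous. Suppose*

$$\rho'(\tau)=-\lambda(\tau)\nabla f(\tau,\rho(\tau)),$$

*where $\lambda>0$ is continuous and tends to $1$. The function $\lambda$ need not be definable. Let $G(\tau,r)$ be the norm of $\nabla f$ at a minimiser of $f(\tau,\cdot)$ on the centred ball of radius $r$.*

*Then $R'=G(\tau,R)$, $R(\tau_0)=1$, has a unique solution, which is definable for large $\tau$. Let $p(\tau)$ be the least-norm minimiser on the ball of radius $R(\tau)$.*

*(a) If $R$ is bounded, so is $\rho$.*

*(b) Otherwise $p/R$ tends to a unit vector, $\|\rho-p\|=o(R)$, and for large $\tau$*

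$$\|p\|=R,\qquad\nabla f(\tau,p)=-\frac{R'}{R}\,p.\tag{8}$$

*Proof.* *(i) Properties of $G$.* If one minimiser on a ball has zero gradient, all of them are global minimisers and $G=0$. Otherwise all minimisers lie on the sphere. They form a convex set, so there is only one. It has the form $re$ with $\|e\|=1$, and its gradient is $-Ge$. Thus $G$ is well defined. It is definable by (O1), and continuous because limit points of minimisers are minimisers.

Next, $G$ is non-increasing in $r$. Take $r_1<r_2$. If $G_1=0$, then $G_2=0$. If both are positive, put $\theta=e_1\cdot e_2\le1$. Monotonicity of $\nabla f$ gives

$$G_2\,(r_2-r_1\theta)\le G_1\,(r_2\theta-r_1)\le G_1\,(r_2-r_1\theta),$$

so $G_2\le G_1$.

Peano's theorem gives a local solution $R$, and the bound $0\le R'\le G(\tau,1)$ makes it global. The distance between two solutions cannot increase, which gives forward uniqueness.

*(ii) $R$ is eventually definable.* Apply (O3) to $G$. For each boundary graph $\xi$, the function $\xi'-G(\tau,\xi)$ eventually has constant sign. If that sign is nonzero, every later zero of $R-\xi$ is a crossing in the same direction, so there is at most one. If the function vanishes, then $\xi$ is a solution, and $R$ either avoids it or eventually equals it.

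Hence $R$ eventually equals a boundary graph or stays in a single band. In the second case (O4) applies. In both cases $R$, and so $p$, is eventually definable. By (O2), $p$ is eventually $C^1$.

*(iii) Comparison.* Monotonicity of $\nabla f$ gives

$$\tfrac12\tfrac{d}{d\tau}\|\rho-p\|^2\le\|\rho-p\|\;\|p'+\lambda\nabla f(\tau,p)\|.$$

So for large $T$ and $\tau\ge T$,

$$\|\rho(\tau)-p(\tau)\|\le\|\rho(T)-p(T)\|+\int_T^\tau\|p'+\lambda\nabla f(s,p)\|\,ds.\tag{9}$$

If $R$ is bounded, then $p$ has finite length by (O2). The integrand is at most $\|p'\|+\lambda R'$, which is integrable. This proves (a).

If $R$ is unbounded, then $R'>0$ eventually by (O2), and step (i) gives (8). The curve $e=p/R$ is definable and lies on the unit sphere. It therefore has finite length and a limit. By (8),

$$p'+\lambda\nabla f(\tau,p)=R\,e'+(1-\lambda)R'e.$$

Since $R$ is increasing, the integral in (9) is at most

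$$R(\tau)\Big(\int_T^\infty\|e'\|+\sup_{s\ge T}|1-\lambda(s)|\Big).$$

Divide (9) by $R(\tau)$, let $\tau\to\infty$, and then let $T\to\infty$. ∎

*Proof of Theorem 5.1.* By (O2), $c$ is eventually $C^1$. The curve $W(e^\tau)-c(\tau)$ satisfies the equation of Lemma C.1 with $\lambda=1$ and

$$f(\tau,y)=e^\tau\mathcal L\big(c(\tau)+y\big)+c'(\tau)\cdot y.$$

This function is definable and convex in $y$, so the lemma gives the dichotomy.

For the expansion, start with $c=\hat w\tau$, whose remainder is $o(\tau)$ by Lemma B.1. Whenever the remainder is $R(u+o(1))$, add $Ru$ to $c$. The new curve is definable and its remainder is $o(R)$, so the step can be repeated. The construction involves only $W$, which depends only on $\mu$. ∎

The dichotomy used only convexity and definability. It therefore also holds for the gradient flow of any differentiable, definable convex function.

## D Proofs of Theorem 5.2 and Corollary 5.3

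Apply Lemma C.1 to (6), with $f=F$, $E=\hat w^\perp$ and time $\sigma\ge1$.

*Step 1: the limit $\kappa$.* Use (7) with $\delta=1/\|w\|$, together with thickness and $\gamma(w)\le\hat w\cdot w$. For every $q\perp\hat w$ this gives

$$F(\sigma,q)\ge-k\log(\sigma+\|q\|)-C\ge-k\log\sigma-k\|q\|/\sigma-C.\tag{10}$$

Hence $\Phi(\sigma)\ge-k\log\sigma-C$. The function $\Phi$ is definable and non-increasing, so $-\sigma\Phi'(\sigma)$ has a limit. By integration, this limit is $\kappa$ and lies in $[0,k]$. In particular $\Phi$ varies by $O(1)$ on $[\sigma/2,2\sigma]$.

*Step 2: the square-root bound.* Suppose $R$ is unbounded, and put $\phi(\sigma)=F(\sigma,p(\sigma))$. By (8) and $p\cdot p'=RR'$,

$$\phi'=\partial_\sigma F-(R')^2\le-(R')^2.$$

The definable function $\sigma(R')^2$ has a limit $\ell\in[0,\infty]$. Since $R\sim\|\rho\|=o(\sigma)$, inequality (10) gives $\phi\ge-k\log\sigma-C$. This forces $\ell\le k$, and then

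$$R=(2\sqrt\ell+o(1))\sqrt\sigma,\qquad\phi\le-(\ell+o(1))\log\sigma.$$

As $\Phi\le\phi+R^2/(2\sigma)=\phi+O(1)$, we get $\ell\le\kappa$.

The function $\sigma R'/R$ also has a limit $a'$. Thus $R=\sigma^{a'+o(1)}$ and $0\le a'\le1/2$. Since $\sigma R'/R$ is bounded and $\sigma\sim\tau$, we have $R(\sigma)\sim R(\tau)$.

*Step 3: the ridge problem.* The objective in (4) is $(b/\sigma)$-strongly convex. So for every $q\perp\hat w$,

$$\|P_b(\sigma)-q\|\le\Big\|q+\frac\sigma b\nabla F(\sigma,q)\Big\|.\tag{11}$$

Taking $q=P_{b'}$ gives $\|P_b-P_{b'}\|\le|1-b'/b|\,\|P_{b'}\|$. Hence the norms $\|P_b\|$ for different fixed $b$ are comparable.

If $R$ is bounded, then $\sigma R'\to0$ by (O2). Taking $q=p$ in (11) shows that $P_1$ is bounded, so $a=0$.

If $R$ is unbounded, the same choice and (8) give

$$\|P_b-p\|\le\Big|1-\frac{\sigma R'}{bR}\Big|\,R.$$

So $\|P_1\|=O(R)$, and $a=0$ if $a'=0$. If $a'>0$, then $\|P_{a'}-p\|=o(R)$. Therefore $\|P_1\|\asymp R$ and $a=a'$. Both $\rho_t$ and $P_a(\tau)$ then equal $R(\tau)(u+o(1))$. This proves (ii) and (iii).

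*Step 4: the component along $\hat w$.* We now know that $\rho(\sigma)$ and $P_1(\sigma)$ are $O(\sqrt\sigma)$. We claim that

$$F(\sigma,\rho(\sigma))=\Phi(\sigma)+O(1).\tag{12}$$

The lower bound follows from the definition of $\Phi$. For the upper bound, fix $q=P_1(\sigma/2)$. Both $F(s,q)$ and $F(s,\rho(s))$ are non-increasing in $s$, the latter by (6). For $s\in[\sigma/2,\sigma]$, convexity gives

$$\tfrac12\tfrac d{ds}\|\rho(s)-q\|^2\le\lambda\big(F(s,q)-F(s,\rho(s))\big)\le\lambda\big(\Phi(\sigma/2)-F(\sigma,\rho(\sigma))\big).$$

Integrating, and using $\lambda\ge1/D$, we obtain

$$F(\sigma,\rho(\sigma))\le\Phi(\sigma/2)+\frac D\sigma\|\rho(\sigma/2)-q\|^2=\Phi(\sigma)+O(1).$$

This proves (12). Finally, $\sigma-F(\sigma,\rho)=\log(1/\mathcal L)=\tau+O(1)$ and $\Phi(\sigma)=\Phi(\tau)+O(1)$. Part (i) follows. ∎

*Proof of Corollary 5.3.* Since $R/\tau\to0$, compactness of the support of $\mathcal G$ gives

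$$\min_{x\in\operatorname{supp}\mathcal G}w_t\cdot x=\gamma_{\mathcal G}\,\hat w\cdot w_t+(\delta_{\mathcal G}+o(1))R(\tau).$$

This minimum is eventually positive, and $e^{-q}/2\le1/(1+e^q)\le e^{-q}$ for $q\ge0$. By (7) applied to $\mathcal G$, the logarithm of the expectation equals minus this minimum, up to $O(\log\tau)$. Now use $\hat w\cdot w_t=\tau+O(\log\tau)$ and $\log\tau=o(R)$. ∎

## E Proof of Theorem 5.5

*Step 1: rescaling the polytope.* Write $K=\{x:n_i\cdot(x-\hat w)\ge-\beta_i\}$ with $\beta_i\ge0$. The constraints are of three kinds.

- Those tight on all of $S$ have $\beta_i=0$ and $n_i\in U_2$. They define $C_2$ inside $U_2$.
- The other constraints tight at $\hat w$ have $\beta_i=0$, $n_i\perp U_0$, and a nonzero component in $U_1$. They define $C_1$ inside $U_1$.
- The rest have $\beta_i>0$. They define $S_0-\hat w$ inside $U_0$.

Each cone has nonempty interior in its subspace. The cone $C_1$ contains no line, by minimality of $S_0$. A small step along a nonzero $y\in C_2$, from a relative interior point of $S$, ends in $K\setminus S$. Hence $\hat w\cdot y\ge c\|y\|$ on $C_2$ for some $c>0$.

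Substitute

$$x=\hat w+y_0+\frac{y_1}{\sqrt\sigma}+\frac{y_2}\sigma,\qquad\rho=v_0+\sqrt\sigma\,(v_1+v_2),$$

with $y_i,v_i\in U_i$ and $v_2\perp\hat w$. The Jacobian is $\sigma^{-d_2-d_1/2}$, and

$$\sigma m+\rho\cdot x=v_0\cdot y_0+v_1\cdot y_1+\hat w\cdot y_2+v_2\cdot y_2/\sqrt\sigma.\tag{13}$$

By the list of constraints, the indicator of the rescaled domain converges almost everywhere to that of $(S_0-\hat w)\times C_1\times C_2$.

On the rescaled domain, $y_0$ is bounded and $y_2\in C_2$. The vector $y_1$ violates the constraints of $C_1$ by at most $C\|y_2\|/\sqrt\sigma$. The distance to a nonempty polyhedron is at most a constant times the largest violation (Hoffman, 1952), so $\operatorname{dist}(y_1,C_1)\le C\|y_2\|/\sqrt\sigma$.

Let $v_1$ lie in the interior of the dual cone of $C_1$. For large $\sigma$, the expression (13) is then at least $c'(\|y_1\|+\|y_2\|)-C$ with $c'>0$. Dominated convergence gives

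$$F(\sigma,\rho)+\big(d_2+\tfrac12d_1\big)\log\sigma\ \longrightarrow\ H(v_0)+\log\chi(v_1)+\text{const}.\tag{14}$$

Here, with $\pi$ the density of $\mu$,

$$H(v_0)=\log\int_{S_0-\hat w}e^{-v_0\cdot y}\,\pi(\hat w+y)\,dy,\qquad\chi(v_1)=\int_{C_1}e^{-v_1\cdot y}\,dy.$$

An integral over a zero-dimensional space means evaluation at $0$.

*Step 2: minimisers.* The function $H$ is strictly convex. It is coercive because $0$ is relatively interior to $S_0-\hat w$. The function $\log\chi$ is convex. It is infinite on the boundary of the dual cone, and so blows up there by Fatou's lemma. The penalty in (4) tends to $\frac b2(\|v_1\|^2+\|v_2\|^2)$.

The limiting objective therefore has a unique minimiser. It lies in the open set where (14) holds and has $v_2=0$. By (CV),

$$\Phi(\sigma)=-\big(d_2+\tfrac12d_1\big)\log\sigma+O(1),\qquad P_{1/2}(\sigma)/\sqrt\sigma\to v^\star.$$

Theorem 5.2(i) gives the formula for $\hat w\cdot w_t$.

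Since $\chi$ is homogeneous of degree $-d_1$, stationarity along the ray through $v^\star$ gives $\|v^\star\|^2=2d_1$. If $d_1\ge1$, then $\|P_1\|\asymp\|P_{1/2}\|\asymp\sqrt\sigma$, so $a=1/2$. Theorem 5.2(iii) proves (i).

*Step 3: the case $d_1=0$.* Along the flow, $v_2$ is bounded by Theorem 5.2(ii), and the left side of (14) is bounded by (12). Locally uniform convergence in (14), convexity, and coercivity of $H$ then show that $v_0$ is bounded.

Along any sequence of times on which $v_0$ converges, dominated convergence gives

$$\langle y_2\rangle\to\frac{\int_{C_2}y\,e^{-\hat w\cdot y}\,dy}{\int_{C_2}e^{-\hat w\cdot y}\,dy}=d_2\,\bar y.$$

The limit does not depend on $v_0$, so it holds along the whole flow. By (6), the $U_2$-component of $\rho$ has derivative $(d_2(\bar y-\hat w)+o(1))/\sigma$. Integration proves the limit in (ii). If $d_2=1$, then $\rho=v_0$ is bounded. ∎

## F Proofs for Sections 4 and 6, and Counterexamples

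**Proposition 4.1.** We work in the Pfaffian closure of the real field. The uniform law on a simplex with vertices $q_0,\dots,q_n$ has

$$\mathcal L(w)=n!\sum_i\frac{e^{-w\cdot q_i}}{\prod_{j\ne i}w\cdot(q_j-q_i)},$$

extended by continuity. Triangulation handles polytopes.

The transform $M$ of a Beta$(\alpha,\beta)$ law is positive and solves $qM''+(\alpha+\beta+q)M'+\alpha M=0$. So $y=M'/M$ solves a rational Riccati equation on each open half-line. Applying (O4) to this equation and then to $M'=yM$ shows that $M$ is definable. The transform of the uniform law on a centred ball is that of an affine image of a Beta law, evaluated at $\|w\|$.

A polynomial density $\pi$ replaces $\mathcal L$ by a multiple of $\pi(-\nabla)\mathcal L$. Mixtures and products give sums and products of transforms. The map $x\mapsto Tx+q$ gives $e^{-w\cdot q}\mathcal L(T^\top w)$. This proves tameness.

For thickness, a ball of radius $\delta\le1$ centred in an $n$-dimensional convex body contains a ball of radius $c\delta$ inside the body. By rescaling and equivalence of norms on polynomials, $\pi$ has integral at least $c'\delta^{n+\deg\pi}$ there. Beta laws are thick by inspection, and the three operations preserve thickness. ∎

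**Independent features.** Let $x=(r,s_1,\dots,s_l)$ have independent coordinates, with $r$ uniform on $[1,2]$. Suppose each $s_i\in[0,1]$ has $0$ in its support and is not almost surely zero. Then $\hat w$ is the first basis vector. Put $\psi_i(q)=\mathbb E[s_ie^{-qs_i}]/\mathbb E[e^{-qs_i}]$. Equation (6) becomes $d\rho_i/d\sigma=\lambda\psi_i(\rho_i)$, so

$$\int_0^{\rho_i}\frac{dq}{\psi_i(q)}\sim\tau.\tag{15}$$

This uses neither tameness nor thickness.

**Example 6.1.** Here $\psi(q)\sim\frac{1-\varepsilon}\varepsilon\,\beta\,\Gamma(\beta+1)\,q^{-\beta-1}$, and (15) gives (5).

**Example 6.2.** With $\varphi(q)=(1-e^{-q})/q$,

$$e^{F(\sigma,\rho)}=\frac{\sinh B\rho}{B\rho}\Big[\varepsilon e^{-B\rho}\varphi(\sigma+B\rho)+(1-\varepsilon)e^{-A\rho}\varphi(\sigma+A\rho)\Big].$$

For $v>0$ it follows that $\sigma^{3/2}e^{F(\sigma,v\sqrt\sigma)}\to\varepsilon/(2Bv)$. By (CV), $P_{1/2}(\sigma)/\sqrt\sigma$ tends to the minimiser $\sqrt2$ of $v^2/4-\log v$. Apply Theorem 5.2(iii), and then Corollary 5.3 with $\delta_{\mathcal G}=A-B$.

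**Sharpness of the constant $4$.** For $x=(1,s)$ with $s$ uniform on $[0,1]$, we have $F=\log\varphi(\rho)$. The same argument gives $\rho_t^2\sim2\tau$ and $\kappa=1/2$.

**Without tameness.** Let $s_1$ have density proportional to $2+\cos\log s$ on $[0,1]$, and let $s_2$ be uniform. Put $Q(y)=2+\operatorname{Re}(\Gamma(1+i)e^{-iy})$. Up to a common factor and exponentially small errors,

$$\mathbb E\,e^{-qs_1}=\frac{Q(\log q)}q,\qquad\mathbb E\,s_1e^{-qs_1}=\frac{(Q-Q')(\log q)}{q^2}.$$

So $1/\psi_1(q)\sim q\,Q_1(\log q)$, where $Q_1=Q/(Q-Q')$ is positive, periodic and non-constant. By (15),

$$\rho_1^2\,Q_2(\log\rho_1)\sim\tau,\qquad Q_2(y)=\int_0^\infty e^{-2v}Q_1(y-v)\,dv.$$

The periodic function $Q_2$ is non-constant, because $2Q_2+Q_2'=Q_1$. Since $\rho_2^2\sim2\tau$, the ratio $\rho_1/\rho_2$ has no limit.

**Without thickness.** Let $s$ have density proportional to $\exp(-s^{-\beta})$ on $[0,1]$, with $\beta>0$. Substituting $s=q^{-1/(\beta+1)}y$ and applying Laplace's method gives $\psi(q)\sim(\beta/q)^{1/(\beta+1)}$. By (15), $\rho_t\asymp\tau^{(\beta+1)/(\beta+2)}$. These exponents fill the interval $(1/2,1)$.
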